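# The spectral gaps of weights: from prescribed lengths to an order barrier in the Laplacian case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symbol of a weights-based stiffness matrix of degree $r$ has $r$ eigenvalue functions, whose ranges are usually separated by $r-1$ gaps. We ask how far the choice of weights controls these gaps, for the onedimensional Laplacian on a uniform mesh. If each weight may carry a positive normalisation, which amounts to a positive mass lumping, we prove that all gap lengths can be prescribed arbitrarily, in every degree. In particular, all gaps can be closed at once, and the eigenvalues are then exact samples of one continuous scalar function. Without normalisations this is impossible for every $r\ge2$, although the lowest $K$ gaps can be closed when $r\ge 26K^2$. Finally, a positive definite local mass matrix satisfying the consistency conditions for eigenvalue accuracy $h^{2s}$, $1\le s\le r$, leaves at least $s-1$ gaps open. This bound is sharp for all $r$ and $s$ when non-diagonal mass matrices are allowed.

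***Keywords:*** weights, block Toeplitz symbol, spectral gaps, mass lumping, canonical moments

**AMS subject classifications** 65N30, 15A18, 47B35, 65F18

## 1 Introduction

Continuous finite elements of degree $r$ on a uniform onedimensional mesh lead to block Toeplitz matrices. Their spectra are described by the eigenvalue functions $\lambda_1(\theta)\le\dots\le\lambda_r(\theta)$ of an $r\times r$ symbol [10]. Bruni Bruno, Semplice and Serra-Capizzano [3] study how this symbol depends on the placement of the weights, in order to reduce the conditioning. They observe along the way that the eigenvalue functions, strongly separated for equispaced nodes, may be only weakly separated for other placements.

The aim of this work is to turn that observation into a design problem: *can weights be chosen so that all the eigenvalue functions join into a single curve, and at what cost?*

In wave propagation the intervals between consecutive branches are called spectral gaps or stop bands. They are frequency ranges in which the discrete medium carries no waves, and they are a familiar feature of high order elements [1, 2, 15]. For quadratic elements the only gap can be removed by modifying the mass matrix [14]; see also the templates in [8]. Eldred and Le Roux [7] study the gaps in general degree and investigate lumping in the cubic case. Reduced Gauss integration, considered in [16] in connection with a propagation condition, is a different remedy: its local mass matrix is singular and not diagonal. We are not aware of an earlier construction closing all gaps with a positive diagonal mass matrix in arbitrary degree, nor of a count of the gaps forced by a given order of accuracy.

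Prescribing gap lengths is classical for Hill operators [9]. Related inverse problems are solved for periodic Jacobi matrices [12] and for periodic graphs [11]. There the coefficients of the operator are free. Here the space and the bilinear form are fixed, and only the degrees of freedom move.

We obtain three results.

- With normalised weights, every list of $r-1$ nonnegative gap lengths occurs (Theorem 5.2). The zero list gives a single dispersion curve (Corollary 5.3).
- With the unnormalised weights of [3], some gap is always open, by an amount bounded below in terms of the conditioning (Theorem 5.4). Nevertheless, the lowest $\lfloor\sqrt{r/26}\rfloor$ gaps can be closed together (Theorem 5.5).
- Among positive definite local mass matrices of order $s$ (Definition 2.3), the least number of open gaps is exactly $s-1$ (Theorem 5.6). In particular, symmetric gapless weights approximate eigenvalues to second order only.

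The main observation is that symmetric normalised weights fill the interior of a cube of dimension $r-1$, and that the signed $k$-th gap has opposite signs on the $k$-th pair of faces.

The paper is organized as follows. Section 2 fixes the setting and Section 3 collects the tools. In Section 4 we locate the gaps and compute the relevant determinants. Section 5 contains the main results. Degrees 2 and 3 are solved explicitly in Section 6, and Section 7 lists open questions.

## 2 Weights-based FEM

Throughout, $r\ge2$ and the reference element is $\widehat I=[-1,1]$. We write $\mathbb P_r^0$ for the polynomials of $\mathbb P_r$ vanishing at $\pm1$, and
$$a(p,q)\doteq\int_{-1}^1p'q'\,dx .$$
Real symmetric forms are extended to Hermitian forms when needed.

### 2.1 Weights and stiffness matrix

**Definition 2.1.** A *system of weights* consists of nodes $-1=\xi_0<\dots<\xi_r=1$ and masses $m_0,\dots,m_r>0$ with $\sum_i m_i=2$. It is *symmetric* if $\xi_{r-i}=-\xi_i$ and $m_{r-i}=m_i$. It is *plain* if $m_0=m_r=1/r$ and $m_i=2/r$ otherwise.

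Consider a mesh of $n$ translates of $\widehat I$, with homogeneous Dirichlet conditions. The degree of freedom at an interior node is the evaluation multiplied by $\sqrt{m_i}$. At a vertex it is the evaluation multiplied by $\sqrt{m_0+m_r}$. We denote by $A_n$ the stiffness matrix in the dual basis, of order $nr-1$, and by $f(\theta)$ its symbol.

Thus $A_n$ is the nodal stiffness matrix, symmetrically scaled by a lumped mass matrix. For plain weights all normalisations coincide, and $f=\frac r4f_r^\xi$ in the notation of [3].

### 2.2 Mass forms and gaps

A *mass form* is a positive definite symmetric bilinear form $m$ on $\mathbb P_r$ with $m(1,1)=2$. A system of weights defines the mass form
$$m(p,q)=\sum_{i=0}^r m_i\,p(\xi_i)q(\xi_i).$$

For any mass form, let $\lambda_1(\theta)\le\dots\le\lambda_r(\theta)$ be the eigenvalues of $a$ relative to $m$ on
$$V_\theta\doteq\{p\in\mathbb P_r\otimes\mathbb C:\ p(1)=e^{i\theta}p(-1)\}.$$
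They are continuous, even and $2\pi$-periodic. For weights they are the eigenvalues of $f(\theta)$, because the degrees of freedom at $\xi_0,\dots,\xi_{r-1}$ are $m$-orthonormal coordinates on $V_\theta$. Put $\lambda_j^-\doteq\min_\theta\lambda_j(\theta)$ and $\lambda_j^+\doteq\max_\theta\lambda_j(\theta)$.

**Definition 2.2.** For $1\le k\le r-1$, the $k$-th *gap* is $(\lambda_k^+,\lambda_{k+1}^-)$. It is *closed* if $\lambda_k^+=\lambda_{k+1}^-$ and *open* if $\lambda_k^+<\lambda_{k+1}^-$.

Lemma 4.1 shows that there is no third case.

**Definition 2.3.** Let $1\le s\le r$. A mass form has *order $s$* if $m(p,q)=\int_{-1}^1pq\,dx$ on $\mathbb P_{s-2}\times\mathbb P_r$ and on $\mathbb P_{s-1}\times\mathbb P_{s-1}$, where $\mathbb P_{-1}=\{0\}$.

Every mass form has order 1. Weights have order $s\ge2$ if and only if the quadrature rule $(\xi_i,m_i)$ is exact on $\mathbb P_{r+s-2}$. Proposition 4.5 relates the order to the accuracy of the eigenvalues.

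## 3 Spectral and topological tools

### 3.1 Semidefinite pencils

We shall also need positive semidefinite forms $m$ with $m(1,1)=2$. For these, $a+m$ is positive definite. If $\kappa_j\in[0,1]$ are the eigenvalues of $a$ relative to $a+m$ on a subspace $W$, we call $\kappa_j/(1-\kappa_j)\in[0,\infty]$ the eigenvalues of $(a,m)$ on $W$. They depend continuously on $m$, and the number of finite ones is the rank of $m$ on $W$.

### 3.2 The Poincaré–Miranda theorem

**Theorem 3.1** ([13]). *Let $F:[\alpha,\beta]^d\to\mathbb R^d$ be continuous. Suppose that, for each $k$, $F_k\le0$ on the face $t_k=\alpha$ and $F_k\ge0$ on the face $t_k=\beta$. Then $F$ has a zero.*

### 3.3 Canonical moments

The following coordinates are the even canonical moments of a symmetric measure [4]. We recall the construction with its proof.

For $t\in[0,1]^{r-1}$ put $t_0=0$ and $t_r=1$. Let $J_t$ be the symmetric tridiagonal matrix of order $r+1$ with zero diagonal and off-diagonal entries
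$$b_k=\sqrt{(1-t_{k-1})t_k},\qquad k=1,\dots,r.$$
Define a measure by $\int p\,d\mu_t=2\,[p(J_t)]_{1,1}$. It is positive and symmetric, it has mass 2, and its moments are continuous in $t$.

**Lemma 3.2.** *Let $j\ge1$ be the first index with $t_j\in\{0,1\}$.*

1. *If $t_j=0$, the support of $\mu_t$ consists of $j$ points of $(-1,1)$.*
2. *If $t_j=1$, it consists of $\pm1$ and $j-1$ points of $(-1,1)$.*

*In particular, each $t\in(0,1)^{r-1}$ defines a symmetric system of weights. If $1\le l\le r$ and $t_k=k/(2k+1)$ for $k<l$, then $\mu_t$ integrates $\mathbb P_{2l-1}$ exactly.*

*Proof.* The leading principal minors of $I-J_t$ satisfy $d_0=d_1=1$ and $d_{k+1}=d_k-b_k^2d_{k-1}$. By induction, $d_k=\prod_{i<k}(1-t_i)$. The support of $\mu_t$ is the spectrum of the first irreducible block of $J_t$, which is simple and symmetric.

If $t_j=0$, this block has order $j$. Since $d_1,\dots,d_j>0$, its eigenvalues are less than 1. If $t_j=1$, it has order $j+1$. Since $d_1,\dots,d_j>0=d_{j+1}$, its largest eigenvalue is 1.

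In the last statement, $b_k^2=k^2/(4k^2-1)$ for $k<l$. These are the Legendre recurrence coefficients, and they determine the moments up to degree $2l-1$. ∎

## 4 Spectral symbol and spectral theory

### 4.1 Location of the gaps

The next two lemmas are finite dimensional versions of standard facts of Floquet theory [5]. For a mass form $m$, let
$$0=\nu_0<\nu_1\le\dots\le\nu_r,\qquad 0<\delta_1\le\dots\le\delta_{r-1}$$
be the eigenvalues of $(a,m)$ on $\mathbb P_r$ and on $\mathbb P_r^0$. These are the Neumann and Dirichlet eigenvalues of one element.

**Lemma 4.1.** *One has $\lambda_r^+\le\nu_r$ and, for $1\le k\le r-1$,*
$$\lambda_k^+\le\min\{\nu_k,\delta_k\}\le\max\{\nu_k,\delta_k\}\le\lambda_{k+1}^- .$$
*Hence $\nu_k=\delta_k$ whenever the $k$-th gap is closed.*

*Proof.* After complexification, both inclusions $\mathbb P_r^0\subset V_\theta\subset\mathbb P_r$ have codimension one. Apply the interlacing theorem. ∎

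Suppose now that $m$ is *reflection invariant*, so that even and odd polynomials are orthogonal for both $a$ and $m$. We relabel the eigenvalues by parity.

| Space | Even part | Odd part |
|---|---|---|
| $\mathbb P_r$ | $\hat\nu_0\le\hat\nu_2\le\cdots$ | $\hat\nu_1\le\hat\nu_3\le\cdots$ |
| $\mathbb P_r^0$ | $\hat\delta_1\le\hat\delta_3\le\cdots$ | $\hat\delta_2\le\hat\delta_4\le\cdots$ |

This defines $\hat\nu_0,\dots,\hat\nu_r$ and $\hat\delta_1,\dots,\hat\delta_{r-1}$. Interlacing within each parity gives two chains,
$$\hat\nu_0\le\hat\delta_1\le\hat\nu_2\le\hat\delta_3\le\cdots,\qquad \hat\nu_1\le\hat\delta_2\le\hat\nu_3\le\hat\delta_4\le\cdots.\tag{1}$$

**Lemma 4.2.** *Let $m$ be a reflection invariant mass form.*

1. *If $\hat\nu_k=\hat\delta_k$ for some $k$, then the $k$-th gap is closed.*
2. *If $\hat\nu_k\le\hat\delta_k$ for all $k$, then the $k$-th gap is $(\hat\nu_k,\hat\delta_k)$ for all $k$.*

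*Proof.* The space $V_0$ is the sum of the even part of $\mathbb P_r$ and the odd part of $\mathbb P_r^0$, and $V_\pi$ is the sum of the other two parts. Hence the $2r$ numbers $\lambda_j(0),\lambda_j(\pi)$ are the Neumann and Dirichlet eigenvalues. Sort them as $z_1\le\dots\le z_{2r}$. By Lemma 4.1,
$$\{z_{2j-1},z_{2j}\}=\{\lambda_j(0),\lambda_j(\pi)\},\qquad\{z_{2k},z_{2k+1}\}=\{\nu_k,\delta_k\}.$$
So the bounds of Lemma 4.1 are attained, and the $k$-th gap is $(z_{2k},z_{2k+1})$.

If $\hat\nu_k=\hat\delta_k$, the $2k-1$ numbers of smaller index in (1) do not exceed this value, and those of larger index are not below it. Thus $z_{2k}=z_{2k+1}$. In the second case, (1) shows that the sorted list is $\hat\nu_0\le\hat\nu_1\le\hat\delta_1\le\hat\nu_2\le\hat\delta_2\le\dots\le\hat\nu_r$. ∎

### 4.2 Determinant of the symbol

Let $m$ be any mass form, and split $\mathbb P_r=\mathbb P_1\oplus\mathbb P_r^0$. Let $S(\lambda)=[S_{ij}(\lambda)]_{i,j=0}^1$ be the Schur complement of $a-\lambda m$ on $\mathbb P_1$, in the basis $1,x$.

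The space $V_\theta$ is spanned by $\mathbb P_r^0$ and $\cos\frac\theta2+ix\sin\frac\theta2$. Therefore a number $\lambda\notin\{\delta_k\}$ is one of the $\lambda_j(\theta)$ if and only if
$$\Sigma_\theta(\lambda)\doteq S_{00}(\lambda)\cos^2\tfrac\theta2+S_{11}(\lambda)\sin^2\tfrac\theta2=0.\tag{2}$$
Since $a(\mathbb P_1,\mathbb P_r^0)=0$, as $\lambda\to0$ we have
$$S_{00}=-2\lambda+O(\lambda^2),\qquad S_{11}=2+O(\lambda),\qquad S_{01}=O(\lambda).\tag{3}$$

**Proposition 4.3.** *For every mass form,*
$$\det S(\lambda)=-4\lambda R(\lambda),\qquad R(\lambda)\doteq\Big(1-\frac\lambda{\nu_r}\Big)\prod_{k=1}^{r-1}\frac{1-\lambda/\nu_k}{1-\lambda/\delta_k}.\tag{4}$$
*For every system of weights,*
$$\prod_{k=1}^{r-1}\frac{\delta_k}{\nu_k}=m_0m_r\,\nu_r,\tag{5}$$
*and the eigenvalues of $A_n$ are $\delta_1,\dots,\delta_{r-1}$ together with $\lambda_j(l\pi/n)$, for $1\le j\le r$ and $1\le l\le n-1$.*

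*Proof.* The function $\det S$ is the quotient of the determinants of $a-\lambda m$ on $\mathbb P_r$ and on $\mathbb P_r^0$. This gives (4) up to a constant, which is fixed by (3).

For weights, $-S(\lambda)/\lambda$ tends, as $\lambda\to\infty$, to the Schur complement of $m$. This is the form $m_0p(-1)^2+m_rp(1)^2$, whose determinant in the basis $1,x$ is $4m_0m_r$. Comparison with (4) gives (5).

Finally, put $\Delta(\lambda)=\prod_k(1-\lambda/\delta_k)$. Eliminating the interior unknowns from $f(\theta)-\lambda I$ gives
$$\det(f(\theta)-\lambda I)=c\,\Delta(\lambda)\Sigma_\theta(\lambda),\tag{6}$$
with $c\ne0$ independent of $\theta$ and $\lambda$. The same elimination in $A_n-\lambda I$ leaves a multiple of the tridiagonal Toeplitz matrix of order $n-1$ with diagonal $(S_{00}+S_{11})/2$ and off-diagonal $(S_{00}-S_{11})/4$. Its eigenvalues are $\Sigma_{l\pi/n}$. Hence $\det(A_n-\lambda I)$ is a constant multiple of $\Delta^n\prod_l\Sigma_{l\pi/n}$, that is, of $\Delta\prod_l\det(f(l\pi/n)-\lambda I)$. ∎

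For equispaced nodes, exact sampling formulae of this kind appear in [6].

### 4.3 Behaviour at the origin

**Lemma 4.4.** *If $m$ has order $s$ and $\lambda=\omega^2\to0$, then*
$$S_{00}=-2\omega\tan\omega+O(\lambda^{s+1}),\qquad S_{11}=2\omega\cot\omega+O(\lambda^s),\qquad S_{01}=O(\lambda^s).$$
*In particular, $R(\lambda)=1+O(\lambda^s)$.*

*Proof.* Define $G:\mathbb P_r\to\mathbb P_r^0$ by $a(Gp,q)=m(p,q)$ for all $q\in\mathbb P_r^0$. This operator is selfadjoint for $m$. For small $\lambda$, the polynomial $\sum_l\lambda^lG^lx^i$ is orthogonal to $\mathbb P_r^0$ for $a-\lambda m$, so
$$S_{ij}=a(x^i,x^j)-\sum_{l\ge0}\lambda^{l+1}m(G^lx^i,x^j).\tag{7}$$
Replace $m$ by the $L^2$ product and $G$ by the inverse $G_*$ of the Dirichlet operator $-d^2/dx^2$. The same series then gives the matrix $S^*=\operatorname{diag}(-2\omega\tan\omega,\,2\omega\cot\omega)$ of the continuous problem.

Put $U_{2k+i}=G^kx^i$ and $U^*_{2k+i}=G_*^kx^i$, so that $U_d^*$ has exact degree $d$. Since $G=G_*$ on $\mathbb P_{s-2}$, we have $U_d=U_d^*$ for $d\le s$. By selfadjointness,
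$$m(G^lx^i,x^j)=m(U_d,U_{d'})\quad\text{for some } d,d' \text{ with } d+d'=2l+i+j,\ \ |d-d'|\le2 .$$
Suppose $2l+i+j\le2s-2$. Then either $d,d'\le s-1$, or one of them is $s$ and the other is at most $s-2$. In both cases Definition 2.3 shows that this coefficient equals the corresponding coefficient of $S^*$.

The three expansions follow. They give $\det S=-4\lambda+O(\lambda^{s+1})$, and (4) yields the last claim. ∎

**Proposition 4.5.** *If $m$ has order $s$, then*
$$\lambda_1(\theta)=\tfrac14\theta^2\big(1+O(\theta^{2s})\big),\qquad\theta\to0.\tag{8}$$
*For symmetric weights and $s\le\max\{2,r-1\}$, the converse holds as well.*

*Proof.* Put $\omega^2=\lambda_1(\theta)$. By (2) and Lemma 4.4, $\tan^2\frac\theta2=\tan^2\omega\,(1+O(\omega^{2s}))$, which gives (8).

For the converse, take symmetric weights of order $s$ but not of order $s+1$, where $s=1$ or $2\le s\le r-2$. It suffices to show that the error in (8) has exact order $\theta^{2s}$.

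Let $E(p)=\sum_im_ip(\xi_i)-\int_{-1}^1 p\,dx$ and $w=U_{s+1}-U_{s+1}^*\in\mathbb P_r^0$. Then
$$a(w,q)=E(U_{s-1}q)\qquad\text{for all }q\in\mathbb P_r^0 .$$
We claim that $w\neq0$. If $s\ge2$, the functional $E$ vanishes on $\mathbb P_{r+s-2}$ but not on $\mathbb P_{r+s-1}$, so any $q$ of exact degree $r$ gives a nonzero value. If $s=1$, it vanishes on $\mathbb P_1$ by symmetry but not on $\mathbb P_r$, hence not on $\mathbb P_r^0$.

The first coefficients in (7) for $S_{00}$ and $S_{11}$ not covered by Lemma 4.4 are, in some order, $m(U_s,U_s)$ and $m(U_{s-1},U_{s+1})=a(U_{s+1},U_{s+1})$. Their sum exceeds its continuous counterpart by
$$E\big(U_s^2+2U_{s-1}U_{s+1}^*\big)+a(w,w).$$
The first term vanishes. Indeed, its argument is the constant 1 if $s=1$, and has degree at most $2s\le r+s-2$ otherwise. Using (3), we obtain
$$\tan^2\tfrac\theta2=\tan^2\omega\,\Big(1+\tfrac12a(w,w)\,\omega^{2s}+O(\omega^{2s+2})\Big),$$
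with $a(w,w)>0$. ∎

## 5 Design of weights

For a reflection invariant form, possibly semidefinite, and $k\ge1$, put
$$N_k\doteq1/\hat\nu_k,\qquad D_k\doteq1/\hat\delta_k.$$
By Section 3.1 these numbers are finite, nonnegative and continuous in $m$. Moreover:

- $N_k>0$ if and only if $m$ has rank at least $\lfloor k/2\rfloor+1$ on the part of $\mathbb P_r$ with the parity of $k$;
- $D_k>0$ if and only if $m$ has rank at least $\lceil k/2\rceil$ on the part of $\mathbb P_r^0$ with the parity of $k+1$.

### 5.1 Normalised weights

**Lemma 5.1.** *Let $1\le l\le r-1$. Let $m_t$, for $t=(t_l,\dots,t_{r-1})\in[0,1]^{r-l}$, be a continuous family of reflection invariant positive semidefinite forms with $m_t(1,1)=2$, positive definite in the interior of the cube. At every boundary point, with $j$ the first index such that $t_j\in\{0,1\}$, suppose that*
$$N_j=0<D_j\ \text{ if }t_j=0,\qquad D_j=0<N_j\ \text{ if }t_j=1,\qquad N_k=D_k=0\ \text{ for }j<k<r.\tag{9}$$
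*Then, for all real $\gamma_l,\dots,\gamma_{r-1}$, there is an interior point at which $\hat\delta_k-\hat\nu_k=\gamma_k$ for $l\le k\le r-1$.*

*Proof.* Consider
$$F_k(t)=N_k-D_k-\gamma_kN_kD_k .$$
On the face $t_k=0$ we have $j\le k$, so $N_k=0$ and $F_k\le0$. On the face $t_k=1$ we likewise have $D_k=0$ and $F_k\ge0$. Theorem 3.1 provides a zero of $F$. It is not on the boundary, where $F_j\ne0$ by (9). In the interior $N_kD_k>0$, and dividing $F_k=0$ by this product gives the claim. ∎

**Theorem 5.2.** *Let $r\ge2$.*

1. *For all $\gamma_1,\dots,\gamma_{r-1}\ge0$ there is a symmetric system of weights whose $k$-th gap is $(\hat\nu_k,\hat\delta_k)$ and has length $\gamma_k$, for every $k$.*
2. *For each $1\le l\le r$ there is a symmetric system of weights, exact on $\mathbb P_{2l-1}$, whose gaps of index $k\ge l$ are all closed.*

*Proof.* Take $m_t(p,q)=\int pq\,d\mu_t$. Suppose that the support of $\mu_t$ has $\sigma$ points, of which $\sigma'$ lie in $(-1,1)$. By interpolation in the variable $x^2$, the ranks of $m_t$ on the even and odd parts of $\mathbb P_r$ are $\lceil\sigma/2\rceil$ and $\lfloor\sigma/2\rfloor$. On the even and odd parts of $\mathbb P_r^0$ they are $\lceil\sigma'/2\rceil$ and $\lfloor\sigma'/2\rfloor$. For either parity of $k$, it follows that
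$$N_k>0\iff\sigma\ge k+1,\qquad D_k>0\iff\sigma'\ge k .$$
By Lemma 3.2, at a boundary point $(\sigma,\sigma')=(j,j)$ if $t_j=0$, and $(\sigma,\sigma')=(j+1,j-1)$ if $t_j=1$. This is exactly (9).

For the first claim, apply Lemma 5.1 with $l=1$ and then Lemma 4.2(2). For the second, fix $t_k=k/(2k+1)$ for $k<l$. Apply Lemma 5.1 with $\gamma=0$ to the remaining variables, if any, and then Lemma 4.2(1). ∎

When all gaps are closed in this way, the spectrum has the form one expects from a scalar symbol.

**Corollary 5.3.** *Take the weights of Theorem 5.2(1) with $\gamma=0$, and put $\tau_k=\hat\nu_k$ for $0\le k\le r$.*

1. *The formula $g(\theta)=\lambda_j(\theta)$ for $(j-1)\pi\le\theta\le j\pi$ defines a continuous nondecreasing function on $[0,r\pi]$. For every $n$, the eigenvalues of $A_n$ are exactly*
$$g(l\pi/n),\qquad l=1,\dots,nr-1.$$
2. *There is a real analytic function $\vartheta$ on $(-\sqrt{\tau_r},\sqrt{\tau_r})$, with $\vartheta(0)=0$ and $\vartheta'>0$, with the following property. A number $\omega^2\in(0,\tau_r)\setminus\{\tau_k\}$ is an eigenvalue of $f(\theta)$ if and only if $\theta\equiv\pm\vartheta(\omega)\pmod{2\pi}$.*

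*Proof.* By (1), the $\tau_k$ are nondecreasing. The eigenvalues of $f(0)$ are $\tau_0,\tau_2,\tau_2,\tau_4,\dots$, and those of $f(\pi)$ are $\tau_1,\tau_1,\tau_3,\tau_3,\dots$, with $\tau_r$ listed once. Hence $\lambda_j((j-1)\pi)=\tau_{j-1}$ and $\lambda_j(j\pi)=\tau_j$, so $g$ is continuous.

On $[(j-1)\pi,j\pi]$ the function $\lambda_j$ takes values in $[\tau_{j-1},\tau_j]$. By (2) it takes each interior value only once, so it is monotone. The sampling formula follows from Proposition 4.3, since $\delta_k=g(k\pi)$.

For the second part, put $y=\omega/\sqrt{1-\omega^2/\tau_r}$ and $c_k=1/\tau_k-1/\tau_r$. Then
$$1-\omega^2/\tau_k=(1-\omega^2/\tau_r)(1-c_ky^2).$$
By (3), (6) and the above lists of eigenvalues, equation (2) becomes
$$\tan^2\frac\theta2=H(y)^2,\qquad H(y)=y\prod_{k=1}^{r-1}(1-c_ky^2)^{(-1)^k}.$$
Since $c_1\ge\dots\ge c_{r-1}\ge0$, after cancellations the zeros and poles of $H$ are real, simple and interlacing. As $H'(0)=1$, the partial fraction expansion of $H$ has negative residues and a linear term with nonnegative slope. Therefore $\vartheta=2\arctan H(y)$ continues analytically across the poles, with positive derivative. ∎

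Thus the group velocity stays positive below the cutoff $\sqrt{\tau_r}$, also at the junctions between branches. If two of the $\tau_k$ coincide, there is in addition a constant branch. We do not exclude this possibility.

### 5.2 Plain weights

We return to the exact setting of [3], in which only the nodes move. Let $T_N=\operatorname{tridiag}(-1,2,-1)$, of order $N$.

**Theorem 5.4.** *For every plain system of weights of degree $r\ge2$, symmetric or not,*
$$\prod_{k=1}^{r-1}\frac{\lambda_{k+1}^-}{\lambda_k^+}\ \ge\ \frac{\lambda_r^+}{r^2}\ =\ \lim_{n\to\infty}\frac{\kappa_2(A_n)}{\kappa_2(T_{nr-1})}\ >\ 1 .$$
*In particular, at least one gap is open.*

*Proof.* By Lemma 4.1 and (5), the product is at least $\prod_k\delta_k/\nu_k=\nu_r/r^2\ge\lambda_r^+/r^2$.

By Proposition 4.3 and (8), $\lambda_{\max}(A_n)\to\lambda_r^+$ and $\lambda_{\min}(A_n)\sim\pi^2/(4n^2)$. Since $\kappa_2(T_{nr-1})\sim4n^2r^2/\pi^2$, the equality follows.

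Let $p\in\mathbb P_r$ satisfy $p(\xi_i)=(-1)^i$. It lies in $V_0$ or $V_\pi$, and $m(p,p)=2$. The Cauchy–Schwarz inequality gives
$$a(p,p)>\sum_{i=1}^r\frac4{\xi_i-\xi_{i-1}}\ge2r^2,$$
where the first inequality is strict because $p'$ is not constant. Hence $\lambda_r^+>r^2$. ∎

So any loss of conditioning with respect to linear elements with the same number of unknowns shows up in the gaps. It need not show up at low frequencies.

**Theorem 5.5.** *If $K\ge1$ and $r\ge26K^2$, there is a symmetric plain system of weights whose first $K$ gaps are closed.*

*Proof.* Put $\varepsilon=1/(8K^2)$ and $\phi_i=\pi(i-\frac12)/r$. For $t\in[-\varepsilon,\varepsilon]^K$ define the nodes by
$$h_i=\xi_i-\xi_{i-1}=\frac2r(1+\eta_i),\qquad\eta_i=\sum_{k=1}^Kt_k\cos(2k\phi_i),\qquad i=1,\dots,r.$$
The $\eta_i$ are symmetric and sum to zero, and $|\eta_i|\le\rho\doteq1/(8K)$. Let $\widetilde N_k,\widetilde D_k$ be defined like $N_k,D_k$, with $H^1(\widehat I)$ and $H_0^1(\widehat I)$ in place of $\mathbb P_r$ and $\mathbb P_r^0$.

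*Step 1: comparison with $H^1$.* We claim that
$$0\le\widetilde N_k-N_k\le16r^{-2},\qquad0\le\widetilde D_k-D_k\le16r^{-2}.\tag{10}$$
Fix one of the four parity spaces, with scalar product $a$. For the even part of $H^1$, work modulo constants and replace $m(u,u)$ by $\min_cm(u-c,u-c)$. Write the mass form as $|Bu|^2$, with $B$ taking values in $\mathbb R^{r+1}$. Let $\Pi$ be the orthogonal projection onto the polynomials of degree at most $r$ in this space.

The numbers compared in (10) are corresponding eigenvalues of $BB^*$ and $B\Pi B^*$. By Weyl's inequalities it suffices to prove $\|B(I-\Pi)\|^2\le16r^{-2}$.

If $\Pi w=0$, then $w'$ is $L^2$-orthogonal to $\mathbb P_{r-1}$, and we may take $w(\pm1)=0$. For $j\geq1$, the primitives $\int_{-1}^xP_j$ of the Legendre polynomials are orthogonal for the weight $(1-x^2)^{-1}$, with squared norms $\|P_j\|^2/(j(j+1))$. Hence $\|w\|^2\le r^{-2}\|w'\|^2$ in $L^2$. At either endpoint $\xi$ of the $i$-th subinterval,
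$$w(\xi)^2\le\frac2{h_i}\int_{\xi_{i-1}}^{\xi_i}w^2+2h_i\int_{\xi_{i-1}}^{\xi_i}w'^2 .$$
Since $1/r\le h_i\le3/r$, summation gives
$$|Bw|^2\le m(w,w)\le4\|w\|^2+12r^{-2}\|w'\|^2\le16r^{-2}a(w,w),$$
which proves (10).

*Step 2: the problem in $H^1$.* Its eigenfunctions are piecewise linear. Their slopes $v_1,\dots,v_r$ satisfy
$$Lv=\lambda(I+Y)v,\qquad(Lv)_i=\tfrac{r^2}4(2v_i-v_{i-1}-v_{i+1}),\qquad Y=\operatorname{diag}(\eta_i).$$
Here $v_0=v_1$ and $v_{r+1}=v_r$ in the Dirichlet case, while $v_0=-v_1$ and $v_{r+1}=-v_r$ in the Neumann case. Passing to slopes preserves the positive eigenvalues and reverses parity.

The eigenvalues of $L$ are $\ell_j=r^2\sin^2\frac{j\pi}{2r}$. The eigenvectors are $(\cos j\phi_i)_i$, $0\le j\le r-1$, in the Dirichlet case, and $(\sin j\phi_i)_i$, $1\le j\le r$, in the Neumann case. Fix $k\le K$. The identity $\sin^2\alpha-\sin^2\beta=\sin(\alpha+\beta)\sin(\alpha-\beta)$ and the inequality $2K<r$ give
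$$|\ell_j/\ell_k-1|\ge1/K\qquad\text{for }j\ne k .$$

Let $v$ be the unit eigenvector of $L$ for $\ell_k$. Let $\lambda$ be $1/\widetilde D_k$ or $1/\widetilde N_k$, according to the case. The min-max principle in the relevant parity class gives $|\ell_k/\lambda-1|\le\rho$. Hence all eigenvalues of the compression of $L/\lambda-I-Y$ to $v^\perp$ have modulus at least $1/K-3\rho\ge1/(2K)$. The full matrix is singular, so its Schur complement on $v$ vanishes, and
$$\big|\ell_k/\lambda-1-v^TYv\big|\le2K\,|Yv|^2 .$$
By discrete orthogonality, $v^TYv=t_k/2$ in the Dirichlet case and $v^TYv=-t_k/2$ in the Neumann case. Moreover, $|Yv|^2\le\frac2r\sum_i\eta_i^2\le K\varepsilon^2$.

*Step 3: conclusion.* Combining these estimates with (10) and $\ell_k\le\pi^2K^2/4$, we get
$$\big|\ell_k(D_k-N_k)-t_k\big|\le4K^2\varepsilon^2+\frac{4\pi^2K^2}{r^2}\le\varepsilon,$$
because $r\ge8\pi K^2$. Theorem 3.1 gives a point $t$ at which $D_k=N_k$ for all $k\le K$. Lemma 4.2(1) concludes the proof. ∎

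### 5.3 An order barrier

**Theorem 5.6.** *Let $1\le s\le r$. Every mass form of order $s$ has at least $s-1$ open gaps. There is a reflection invariant mass form of order $s$ with exactly $s-1$ open gaps.*

*Proof.* Suppose that exactly $d$ gaps are open. By Lemma 4.1, each closed gap contributes the factor 1 to (4). Hence $R=P/Q$, with $\deg P=d+1$, $\deg Q=d$ and $Q(0)=1$. The polynomial $P-Q$ has exact degree $d+1$, and by Lemma 4.4 it is divisible by $\lambda^s$. Thus $d\ge s-1$.

For $s=r$ the exact $L^2$ product attains the bound. Let $s<r$, and expand in Legendre polynomials as
$$p=c_0+c_1x+\sum_{k=2}^rc_k(P_k-P_{k-2}),\qquad c_{r+1}=c_{r+2}=0.$$
Then $\mathbb P_r^0$ is given by $c_0=c_1=0$. Define
$$m_t(p,p)=\sum_{i=0}^r\frac2{2i+1}L_i(p)^2,\qquad L_i(p)=\alpha_ic_i-\beta_{i+1}c_{i+2}.$$
If all $\alpha_i$ and $\beta_i$ were 1, this would be $\int_{-1}^1p^2dx$. For $t=(t_s,\dots,t_{r-1})\in[0,1]^{r-s}$, put $\pi_k=\prod_{s\le i<k}t_i(1-t_i)$ and choose
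$$\alpha_k=\beta_k=1\ \ (k<s),\qquad\alpha_k=\pi_kt_k,\ \ \beta_k=\pi_k(1-t_k)\ \ (s\le k<r),\qquad\alpha_r=\pi_r .$$
The values of $\beta_r$ and $\beta_{r+1}$ are irrelevant.

These forms are reflection invariant. They satisfy the identities of Definition 2.3, because $L_0,\dots,L_{s-2}$ are unmodified, and so is $L_{s-1}$ on $\mathbb P_{s-1}$. In the interior of the cube all $\alpha_i$ are positive, so $m_t$ is positive definite.

It remains to check (9). At a boundary point, let $j$ be the first index with $t_j\in\{0,1\}$. Then $\alpha_i,\beta_i>0$ for $i<j$, and $\alpha_i=\beta_i=0$ for $i>j$.

- We have $L_i=0$ for $i>j$ and $L_j=\alpha_jc_j$. Counting the nonzero $L_i$ of a given parity shows that $N_k=0$ for $k>j$, and that $N_j=0$ if $t_j=0$. If $t_j=1$, the $\lfloor j/2\rfloor+1$ functionals $L_j,L_{j-2},\dots$ form a nonsingular triangular system, so $N_j>0$.
- If $k>j$, or if $k=j$ and $t_j=1$, the form involves only $c_0,\dots,c_k$. Only $\lceil k/2\rceil-1$ of these are coordinates on the part of $\mathbb P_r^0$ with the parity of $k+1$, so $D_k=0$. If $t_j=0$, the $\lceil j/2\rceil$ functionals $L_{j-1},L_{j-3},\dots$, restricted to $\mathbb P_r^0$, are triangular in $c_{j+1},c_{j-1},\dots$ with nonzero diagonal $-\beta_j,-\beta_{j-2},\dots$. So $D_j>0$.

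Lemma 5.1 with $l=s$ and $\gamma=0$, followed by Lemma 4.2(1), closes the gaps $s,\dots,r-1$. The other $s-1$ gaps are open by the first part. ∎

**Remark 5.7.** Theorem 5.6 has the following consequences.

- The exact mass matrix, the Gauss–Lobatto lumping and their convex combinations have order $r$. All their $r-1$ gaps are therefore open.
- Gapless weights cannot have order 2. By the proof of Proposition 4.5, for symmetric gapless weights the relative error in (8) has exact order $\theta^2$.
- Among *weights* of order $s\ge2$, the least number of open gaps lies between $s-1$ and $\lfloor(r+s)/2\rfloor-1$. The upper bound is Theorem 5.2(2) with $l=\lfloor(r+s)/2\rfloor$. Together with Theorem 5.2(1), this shows that weights attain the barrier for $s\in\{1,r-1,r\}$.

The proof uses positive definiteness through $\nu_r<\infty$. This is why the barrier does not apply to reduced Gauss integration.

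## 6 Explicit examples

### 6.1 Degree 2

The symmetric nodes are $-1,0,1$, and $\hat\nu_1=1/m_0$, $\hat\delta_1=8/(3m_1)$. These coincide only for
$$(m_0,m_1,m_2)=\big(\tfrac37,\tfrac87,\tfrac37\big).$$
The two branches then meet at $7/3$ and fill $[0,49/9]$.

### 6.2 Degree 3

Let the nodes be $\pm1$ and $\pm\sqrt y$, so that $m_0+m_1=1$. Using the $a$-orthogonal basis $1,\ 1-x^2,\ x,\ x-x^3$, one finds
$$D_1=\tfrac34m_1(1-y)^2,\qquad D_2=\tfrac53yD_1,\qquad N_2=m_0D_1,$$
$$N_1+N_3=m_0+m_1y+D_2,\qquad N_1N_3=m_0D_2 .$$

The equation $N_2=D_2$ reads $m_0=5y/3$. For plain weights this gives $y=1/5$. So, in the setting of [3], the Gauss–Lobatto nodes close the second gap exactly.

Imposing also $N_1=D_1$, with free masses, gives $N_3=m_0^2$ and $D_1=8y/3$, that is,
$$15y^3-39y^2+65y-9=0 .$$
This cubic is strictly increasing, and its root is $y\approx0.15142$. Hence the weights of Corollary 5.3 are unique in degree 3. On $[0,1]$ their interior nodes are $\xi\approx0.3054$ and $1-\xi$. In our normalisation $m_0\approx0.2524$ and $m_1\approx0.7476$, and $(\tau_1,\tau_2,\tau_3)\approx(2.477,\,9.814,\,15.70)$.

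## 7 Conclusions

For the onedimensional Laplacian on a uniform mesh, the separation of the eigenvalue functions is governed by the degrees of freedom. Normalised weights realise all gap lengths in every degree, including the case of no gaps. Plain weights can close a number of gaps that grows with the degree, but never all of them. For positive definite local mass matrices, each additional order of consistency costs exactly one open gap.

Several questions remain open. Our existence proof is topological. For $r\ge4$ we do not know whether the gapless weights are unique, whether they can have constant branches, or how their conditioning grows. The largest number of gaps that plain weights can close is only located between $\lfloor\sqrt{r/26}\rfloor$ and $r-2$. For diagonal mass matrices, the bounds of Remark 5.7 do not match when $2\le s\le r-2$. Finally, simplicial elements in higher dimension would require a substitute for canonical moments.
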